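# Higher Rank, Fewer Rows: Exact and Computational Thresholds for Low-Multilinear-Rank Tensor Recovery from Modewise Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rows a modewise measurement operator needs in order to recover a typical tensor, rather than every tensor, of side length $n$ and multilinear rank $(r,\ldots,r)$. For Gaussian matrices acting on groups of $q$ modes, the exact threshold is $r^q+q(n-r)/r^{q-1}$. Below it the tensor is not identifiable. Above it the tensor is the unique solution, and block-weighted Riemannian gradient descent converges locally at a linear rate. The threshold initially decreases with the rank and can be sublinear in $n$, whereas restricted isometry requires at least $2nr$ rows. We also give a globally convergent polynomial-time method using $O(r^q+r(n/r)^{q/2})$ rows, with no dependence on a condition number, and prove a matching lower bound for low-degree estimators.

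## 1 Introduction

Recovering a tensor from few linear measurements is a basic task in imaging, signal processing and machine learning. We consider a tensor $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ of order $d$ and multilinear rank $\boldsymbol r=(r,\ldots,r)$. To avoid storing a dense measurement matrix, the modewise operator of Haselby et al. [1] merges the modes into $d'=d/q$ groups of size $q$ and compresses each group separately:
$$
\mathcal Y=\mathscr L(\mathcal T):=\mathscr R(\mathcal T)\times_1A_1\cdots\times_{d'}A_{d'},\qquad A_s\in\mathbb R^{m\times n^q}. \tag{1}
$$
Here $\mathscr R$ is the reshaping. Zhou and Zhang [2] recover $\mathcal T$ by a block-weighted Riemannian gradient descent (RGD).

Both papers use the tensor restricted isometry property (TRIP), which they obtain for $m\gtrsim r^{2d}n$. No refinement of this approach can go below $m=2nr$ (Proposition 4.1). Yet the experiments in [2] succeed with $n=40$, $r=6$ and $m=250$. How many rows does a typical tensor need?

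The answer is governed by two numbers:
$$
m_{\rm id}:=r^q+\frac{q(n-r)}{r^{q-1}},\qquad m_{\rm alg}:=r\Big(\frac nr\Big)^{q/2}. \tag{2}
$$
Rank helps because $A_s$ acts on an entire $r^q$-dimensional space of fibers. Each row after the first $r^q$ supplies $r^q$ equations, while the factor spaces of the group have only $qr(n-r)$ parameters.

**Related work.** To our knowledge, the bounds of [1, 2] are the best published ones for (1). The method of [3] avoids TRIP, but it needs a separate sketch for each mode in which that mode is uncompressed. Luo and Zhang [4] analyze the related tensor-on-tensor regression model through TRIP. They also prove a low-degree testing bound of order $n^{q/2}$ for scalar responses and covariates of order $q$.

Using the orthogonal complement of an observed column space is the idea of MUSIC [5], and rank is known to help in joint sparse recovery [6]. Here this idea produces multilinear forms that vanish on a hidden product of subspaces. Our dimension count follows the method of Debarre and Manivel [7] and Király and Larsen [8] for a single subspace. Finite-field analogues arise in oil-and-vinegar signatures and in [9]. Our iteration is modeled on higher-order orthogonal iteration with a spectral start [10] and on alternating eigenvector methods [11].

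Our lower bound uses the cumulant approach of Schramm and Wein [12], in the dual form of Sohn and Wein [13]. We compute cumulants by repeated integration by parts, as Nourdin and Peccati [14] do on Gaussian space. The estimation bounds for tensor PCA in [15, 16] concern rank one and additive noise. Our model has growing rank and no noise.

**Contributions.**

- We prove that $m_{\rm id}$ is the exact threshold for identifiability and for local convergence of the iteration of [2]. For typical cores, the local problem is well conditioned within logarithmic factors of this threshold.
- We give a globally convergent algorithm for $m\gtrsim r^q+m_{\rm alg}$. For pairs of modes this is $m\gtrsim n+r^2$, which is below every possible TRIP bound when $1\ll r\ll n$.
- We prove that estimators of degree $D$ fail when $m\ll m_{\rm alg}/D^{2q+2}$. This matches the algorithm in both $n$ and $r$.

**Paper Outline.** Section 2 fixes notation, and Section 3 presents the algorithm. Section 4 states the results, which Section 5 evaluates at the sizes used in [2]. Section 6 concludes. The main proofs are in the Appendix.

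## 2 Preliminaries and Problem Formulation

### 2.1 Tensor notation

Throughout, $q\ge2$, $d'\ge2$, $n\ge2r$ and $R:=r^q$. Unless stated otherwise, the $A_s$ are independent standard Gaussian matrices. Positive constants $C,c$ depend only on $d$, and $\|\cdot\|$ denotes the operator norm of a matrix.

We write $\mathcal X_{(i)}$ for the mode-$i$ matricization and $\mathcal X_{[s]}$ for the matricization whose rows are indexed by group $s$. Let $\mathcal T=\mathcal B\times_{i\in[d]}U_i$ be an orthogonal Tucker decomposition. Let $U^{(s)}\in\mathbb R^{n^q\times R}$ be the Kronecker product of the $U_i$ in group $s$.

**Definition 2.1 (Saturated tensors).** The tensor $\mathcal T$ is *saturated* if $\operatorname{rank}\mathcal T_{[s]}=R$ for all $s\in[d']$.

Since $d'\ge2$, almost every core gives a saturated tensor.

### 2.2 Riemannian gradient descent algorithm

The tensors of multilinear rank $\boldsymbol r$ form a smooth manifold $\mathbb M_{\boldsymbol r}$ of dimension $r^d+dr(n-r)$. Its tangent space $\mathcal S$ at $\mathcal T$ consists of the tensors
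$$
\xi=\dot{\mathcal B}\times_{i\in[d]}U_i+\sum_{i=1}^d\mathcal B\times_{j\ne i}U_j\times_i\dot U_i,\qquad U_i^T\dot U_i=0. \tag{3}
$$
The summands lie in mutually orthogonal blocks, one for the core and one for each factor. The truncated higher-order SVD $\mathscr H_{\boldsymbol r}$ satisfies $\|\mathcal X-\mathscr H_{\boldsymbol r}(\mathcal X)\|_F\le\sqrt d\operatorname{dist}(\mathcal X,\mathbb M_{\boldsymbol r})$. See [17] for these facts.

Let $\Pi^{(0)},\ldots,\Pi^{(d)}$ be the block projectors at $\mathcal X_l$, and let $\mathcal G=\mathscr L^*(\mathscr L(\mathcal X_l)-\mathcal Y)$. The iteration of [2] is
$$
\mathcal Z=\sum_{k=0}^d\omega_k\Pi^{(k)}\mathcal G,\qquad
\mathcal X_{l+1}=\mathscr H_{\boldsymbol r}\Big(\mathcal X_l-\frac{\langle\mathcal G,\mathcal Z\rangle}{\|\mathscr L(\mathcal Z)\|_F^2}\,\mathcal Z\Big). \tag{4}
$$
The weights have mean one and are proportional to $(\|\Pi^{(k)}\mathcal G\|_F^2+\eta^2)^{1/2}$, where $\eta>0$. The iteration stops if $\mathcal Z=0$.

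### 2.3 Concentration inequalities

We use the following standard facts [18, 19].

- **(F1)** An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$.
- **(F2)** An $a\times b$ standard Gaussian matrix $G$ with $a\le n$ satisfies $\|GG^T-bI\|\le C(\sqrt{nb}+n)$, except with probability $2e^{-n}$.
- **(F3)** For a standard Gaussian vector $g$, $\mathbb P(|g^TBg-\operatorname{tr}B|>u)\le2\exp(-c\min\{u^2/\|B\|_F^2,\,u/\|B\|\})$.
- **(F4)** A centered jointly Gaussian $a\times b$ matrix $X$ with $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le v$ satisfies $\mathbb P(\|X\|>u)\le(a+b)e^{-u^2/(2v)}$.
- **(F5)** Take $m$ i.i.d. positive semidefinite $a\times a$ matrices of norm at most $b$, whose mean has spectrum in $[\mu_-,\mu_+]$. For $0<\delta<1$, their average has spectrum in $[(1-\delta)\mu_-,(1+\delta)\mu_+]$, except with probability $2ae^{-\delta^2m\mu_-/(3b)}$.

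## 3 Modewise Subspace Iteration

### 3.1 Reduction to one group

Fix a group $s$ and number its modes $1,\ldots,q$. Put $A=A_s$, $U=U^{(s)}$ and $P=UU^T$. We can write
$$
A=HU^T+G(I-P), \tag{5}
$$
where $H=AU$ and $G$ are independent standard Gaussian matrices.

**Lemma 3.1 (Observed column space).** *If $\mathcal T$ is saturated and $m\ge R$, then almost surely $\mathcal Y_{(s)}$ and $H$ have the same column space, of dimension $R$.*

*Proof.* We have $\mathcal Y_{(s)}=H\,\mathcal B_{[s]}\big(\bigotimes_{t\ne s}A_tU^{(t)}\big)^T$. Each $A_tU^{(t)}$ has full column rank almost surely, and $\mathcal B_{[s]}$ has full row rank. ∎

Let $Q$ and $Q_\perp$ be orthonormal bases of this space and its complement. Nothing below depends on the choice of bases, so we may take them to be functions of $H$. Then
$$
W:=Q_\perp^TA=\widetilde G(I-P), \tag{6}
$$
where $\widetilde G$ is standard Gaussian with $m-R$ rows. The rows of $W$ are known $q$-linear forms that vanish on the product of the unknown factor spaces.

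### 3.2 Algorithm

**Algorithm 1 (Modewise subspace iteration).** Run steps 1–3 in every group.

1. **Compute subspaces:** obtain $Q$ and $W$ from $\mathcal Y_{(s)}$ and $A$.
2. **Initialize:** regard $\mathcal M=A^TQ$ as an $n\times\cdots\times n\times R$ tensor. For $i\in[q]$, let $V_i$ contain the $r$ leading left singular vectors of $\mathcal M_{(i)}$.
3. **Update factors:** repeat $l$ times, simultaneously for all $i$. Replace $V_i$ by orthonormal eigenvectors for the $r$ smallest eigenvalues of the quadratic form
$$x\mapsto\|W(V_1\otimes\cdots\otimes V_{i-1}\otimes x\otimes V_{i+1}\otimes\cdots\otimes V_q)\|_F^2 .$$
4. **Output:** with $V^{(s)}$ the Kronecker product of the $V_i$ in group $s$, return
$$\mathcal X_l=\mathscr R^{-1}\big(\mathcal Y\times_{s\in[d']}V^{(s)}(A_sV^{(s)})^\dagger\big).$$

Each step consists of matrix products and spectral decompositions of polynomial size.

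## 4 Convergence Analysis

### 4.1 Limits of the Tensor Restricted Isometry Property

**Proposition 4.1.** *If $m<2nr$, then for every choice of the $A_s$, the operator $\mathscr L$ annihilates a nonzero tensor of multilinear rank at most $2\boldsymbol r$. Hence TRIP at rank $2\boldsymbol r$ fails.*

*Proof.* The matrix $A_1$ annihilates some $x\ne0$ in $\mathbb R^n\otimes\operatorname{span}(e_1,\ldots,e_{2r})\otimes e_1^{\otimes(q-2)}$. Take $x\otimes e_1^{\otimes(d-q)}$. ∎

### 4.2 Main Theorems

Let $\mathscr Q$ be the compression of $\mathscr L^*\mathscr L$ to $\mathcal S$. Let $\lambda_\pm$ be its extreme eigenvalues, and put $\gamma_0=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$.

**Theorem 4.2 (Exact threshold).** *Fix a saturated $\mathcal T$. The following hold almost surely.*

1. *If $m<m_{\rm id}$, every neighborhood of $\mathcal T$ in $\mathbb M_{\boldsymbol r}$ contains another tensor with the same measurements. In particular, (4) is not locally convergent to $\mathcal T$.*
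2. *If $m\ge m_{\rm id}$, then $\gamma_0<1$. For each $\eta>0$ and $\gamma\in(\gamma_0,1)$, iteration (4) started sufficiently close to $\mathcal T$ satisfies $\|\mathcal X_l-\mathcal T\|_F=O(\gamma^l)$.*
3. *If $m>m_{\rm id}$, then $\mathcal T$ is the only tensor of multilinear rank at most $\boldsymbol r$ with measurements $\mathcal Y$.*

For $r\asymp n^{1/(2q-1)}$, the threshold has order $n^{q/(2q-1)}$, while rank one needs about $qn$ rows. From this rank on, $m^{d'}=O(r^d)$ outputs suffice. A single modewise stage then attains the order of the number of parameters.

**Corollary 4.3 (Two-stage measurements).** *Follow $\mathscr L$ by an independent Gaussian matrix with $M$ rows. Part 1 remains true. Part 2 remains true if $M\ge\dim\mathbb M_{\boldsymbol r}$, and part 3 if $M>\dim\mathbb M_{\boldsymbol r}$.*

*Proof.* Part 1 is immediate. The convergence proof uses only injectivity on $\mathcal S$, which the second stage preserves almost surely. For uniqueness, apply Lemma A.1 to the lines spanned by the nonzero differences $\mathscr L(\mathcal X)-\mathcal Y$. ∎

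To quantify the local rate, define
$$
\kappa^2:=r^{q-1}\,\frac{\max_s\|\mathcal T_{[s]}\|^2}{\min_i\sigma_r(\mathcal T_{(i)})^2}\ \ge1 .
$$
By (F1), a Gaussian core has $\kappa=O(1)$ with high probability.

**Proposition 4.4 (Conditioning near the threshold).** *Let $0<\delta<1$ and $m\ge C\delta^{-2}\kappa^2m_{\rm id}\log^2(mn)$. With probability at least $1-1/n$, the spectrum of $m^{-d'}\mathscr Q$ lies in $[1-\delta,1+\delta]$, so that $\gamma_0\le\delta$.*

**Theorem 4.5 (Global linear convergence).** *Fix a saturated $\mathcal T$ and let $m\ge C(r^q+m_{\rm alg})$. With probability at least $1-Ce^{-n}$, Algorithm 1 satisfies*
$$
\|\mathcal X_l-\mathcal T\|_F\le Cn^{q/2}\,2^{-l}\,\|\mathcal T\|_F\qquad\text{for all }l\ge C\log n .
$$

We say that an estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in $A_1$, whose coefficients are arbitrary measurable functions of $(\mathcal Y,A_2,\ldots,A_{d'})$. Any preprocessing of $\mathcal Y$ is thus allowed. For example, the matrix $\mathcal M_{(1)}\mathcal M_{(1)}^T$ in Algorithm 1 has degree two.

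**Theorem 4.6 (Low-degree lower bound).** *Let the $U_i$ be independent Haar frames, and let $\mathcal B$ be an independent standard Gaussian core. If $m\ge R$ and $D\ge1$, every estimator $F$ of degree $D$ satisfies*
$$
\mathbb E\|F-U_1U_1^T\|_F^2\ge\Big(1-CD^{2q+2}\frac m{m_{\rm alg}}-e^{-m/2}\Big)\,\mathbb E\Big\|\frac rnI-U_1U_1^T\Big\|_F^2 .
$$

**Remark 4.7 (Three scales).** For $q=2$ and $r\asymp n^{1/3}$, identification needs about $n^{2/3}$ rows. Algorithm 1 needs about $n$, and TRIP needs at least $n^{4/3}$. Theorem 4.6 is unconditional for its class of estimators. For general polynomial-time algorithms it is only evidence, since low-degree predictions can fail [20].

**Remark 4.8 (The standard initialization).** The last lemma of [2] asserts that TRIP at rank $2\boldsymbol r$ with constant $\delta$ places $\mathscr H_{\boldsymbol r}(\mathscr L^*\mathcal Y)$ within $(\sqrt d+1)\delta\|\mathcal T\|_F$ of $\mathcal T$. For fixed $r$ and $q\ge3$, this would give efficient recovery far below $m_{\rm alg}$. The assertion is false.

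Take $d=6$, $q=3$, $r=1$, and
$$
u=e_1^{\otimes3},\quad z=\frac2{\sqrt{n-1}}\,e_2\otimes\sum_{j\ge2}e_j\otimes e_j,\quad A_1=I+uz^T,\quad A_2=I,\quad\mathcal T=u\otimes u .
$$
If $x$ has multilinear rank at most $(2,2,2)$, its slices have rank at most two, so $|\langle z,x\rangle|\le\sqrt{8/(n-1)}\,\|x\|_F$. Applying this to the columns of $\mathcal X_{[1]}$ gives TRIP with $\delta=O(n^{-1/2})$. But $\mathscr L^*\mathcal Y=(u+z)\otimes u$ has mode-1 Gram matrix $e_1e_1^T+4e_2e_2^T$, so its truncation is orthogonal to $\mathcal T$. The local convergence theorem of [2] is unaffected.

## 5 Numerical Illustration

We evaluate the formulas for $d=4$ and $q=2$. No simulations are involved.

| $(n,r)$ | $(40,1)$ | $(40,2)$ | $(40,3)$ | $(40,6)$ | $(20,6)$ |
|---|---|---|---|---|---|
| Least $m$ for local convergence | 79 | 42 | 34 | 48 | 41 |
| Lower bound $2nr$ for TRIP | 80 | 160 | 240 | 480 | 240 |
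| $m$ in the method comparison of [2] | – | – | – | 250 | 200 |

The TRIP hypothesis cannot hold in either of those two experiments. Both values of $m$ lie well inside the range of Corollary 4.3.

## 6 Conclusion and Future Work

For a typical tensor, the number of modewise rows needed first falls and then rises with the rank. We determined it exactly, and we located the low-degree computational threshold up to factors polynomial in the degree. We have not decided global uniqueness in the boundary case $m=m_{\rm id}$ or quantified the basin in Theorem 4.2. Noisy measurements and structured ensembles also remain to be treated.

## Appendix: Complete Proofs

### A.1 Complete proof of Theorem 4.2

**Lemma A.1 (Avoiding a family of subspaces).** *Let $(F_z)_{z\in\Sigma}$ be a semialgebraic family of $\rho$-dimensional subspaces of $\mathbb R^\nu$. If $k\rho>\dim\Sigma$, then almost surely a Gaussian $k\times\nu$ matrix vanishes on none of them.*

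*Proof.* The pairs $(z,G)$ with $GF_z=0$ form a semialgebraic set of dimension $\dim\Sigma+k\nu-k\rho<k\nu$. Its projection to the matrix coordinate is a null set. ∎

For $\boldsymbol k\in\{0,\ldots,r\}^q$, put $\rho(\boldsymbol k)=R-\prod_i(r-k_i)$.

**Lemma A.2 (Dimension inequality).** $\sum_ik_i(n-k_i)\le(m_{\rm id}-R)\,\rho(\boldsymbol k)$.

*Proof.* Put $y_i=1-k_i/r\in[0,1]$. Then
$$k_i(n-k_i)=r\big[(n-2r)(1-y_i)+r(1-y_i^2)\big].$$
By the AM–GM inequality and $q\ge2$,
$$\frac1q\sum_i y_i\ge\frac1q\sum_i y_i^2\ge\Big(\prod_i y_i\Big)^{2/q}\ge\prod_i y_i .$$
Since $n\ge2r$, the sum is at most $qr(n-r)(1-\prod_i y_i)$, which is the stated bound. ∎

**Nonidentifiability.** If $m<R$, then $A_1U^{(1)}$ has a kernel, and we can perturb the core without changing $\mathcal Y$.

Now let $R\le m<m_{\rm id}$, and work in the first group. Consider the map
$$\Phi_A(V_1,\ldots,V_q)=A(V_1\otimes\cdots\otimes V_q)\in\operatorname{Gr}(R,m)$$
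on the open subset of $\operatorname{Gr}(r,n)^q$ where this image has dimension $R$. It is real analytic, so its rank is locally constant outside a null set. Since $qr(n-r)>R(m-R)$, the constant rank theorem shows that almost no point is isolated in its fiber.

The law of $A$ is invariant under $O(n)^q$, which acts transitively on $\operatorname{Gr}(r,n)^q$. By Fubini's theorem, the true tuple of factor spaces is therefore almost surely not isolated.

Take a different nearby tuple in its fiber, with Kronecker frame $V$ close to $U$. Define $\mathcal X_{[1]}=V(AV)^\dagger A\,\mathcal T_{[1]}$. Then $\mathcal X$ is close to $\mathcal T$, lies in $\mathbb M_{\boldsymbol r}$ and has the same measurements. Its factor spaces differ from those of $\mathcal T$, so $\mathcal X\ne\mathcal T$. Iteration (4) is stationary at $\mathcal X$.

**Uniqueness.** Let $m>m_{\rm id}$. Suppose that $\mathscr L(\mathcal X)=\mathcal Y$ and $\mathcal X\in V_1\otimes\cdots\otimes V_d$, where $\dim V_i=r$. In each group, Lemma 3.1 shows that $A(\bigotimes_i V_i)$ contains the column space of $H$. By dimension the two spaces are equal. Thus $\widetilde G$ vanishes on $(I-P)\bigotimes_i V_i$.

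Let $k_i=r-\dim(V_i\cap\operatorname{range}U_i)$. The intersection of the two tensor products is the tensor product of the intersections, so $(I-P)\bigotimes_i V_i$ has dimension $\rho(\boldsymbol k)$. The tuples with a given $\boldsymbol k$ form a family of dimension
$$\sum_i\big[k_i(r-k_i)+k_i(n-r)\big]=\sum_ik_i(n-k_i).$$
Lemmas A.1 and A.2 exclude every $\boldsymbol k\ne0$. Hence $\mathcal X$ lies in the product of the true factor spaces, on which $\mathscr L$ is injective.

**Injectivity on the tangent space.** Let $m\ge m_{\rm id}$, and suppose $\mathscr L(\xi)=0$ with $\xi$ as in (3). Multiply by $Q_\perp^T$ in mode $s$. Only the factor variations in group $s$ survive. Cancelling the factor of full row rank from Lemma 3.1 gives
$$
\widetilde G\,\dot U=0,\qquad \dot U:=\sum_{i=1}^qU_1\otimes\cdots\otimes\dot U_i\otimes\cdots\otimes U_q .
$$
The summands have orthogonal ranges, so $\ker\dot U=\bigotimes_i\ker\dot U_i$. Thus $\operatorname{rank}\dot U=\rho(\boldsymbol k)$, where now $k_i=\operatorname{rank}\dot U_i$.

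Tuples $(\dot U_i)$ of unit norm with these ranks form a set of dimension $\sum_ik_i(n-k_i)-1$. Lemmas A.1 and A.2 again exclude $\boldsymbol k\ne0$. So all $\dot U_i$ vanish, and then $\dot{\mathcal B}=0$. This proves $\lambda_->0$.

**Local convergence.** In this step, implied constants may depend on $\mathscr L,\mathcal T,\eta$. Let $\varepsilon=\|\mathcal X_l-\mathcal T\|_F$, and let $e$ be the projection of $\mathcal X_l-\mathcal T$ onto $\mathcal S$. By smoothness, $\mathcal X_l-\mathcal T=e+O(\varepsilon^2)$, and the tangent projectors at the two points differ by $O(\varepsilon)$.

Since $\mathcal G=O(\varepsilon)$, the weights are $1+O(\varepsilon^2)$. Hence $\mathcal Z=\mathscr Qe+O(\varepsilon^2)$. Because $\lambda_->0$, the step size is $\alpha+O(\varepsilon)$, where $\alpha=\|\mathscr Qe\|_F^2/\langle\mathscr Qe,\mathscr Q^2e\rangle$.

The argument of $\mathscr H_{\boldsymbol r}$ is within $O(\varepsilon^2)$ of $\mathbb M_{\boldsymbol r}$, so truncation moves it by $O(\varepsilon^2)$. Therefore $\mathcal X_{l+1}\in\mathbb M_{\boldsymbol r}$ and
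$$\mathcal X_{l+1}-\mathcal T=e-\alpha\mathscr Qe+O(\varepsilon^2).$$
The Kantorovich bound for steepest descent with exact line search is $\|\mathscr L(e-\alpha\mathscr Qe)\|_F\le\gamma_0\|\mathscr L(e)\|_F$. The residual thus contracts by the factor $\gamma_0+O(\varepsilon)$. Near $\mathcal T$ the residual is comparable to the error, so induction completes the proof. ∎

### A.2 Complete proof of Proposition 4.4

Let $\mathcal S_0$ be the core block, and let $\mathcal S_s$ be the sum of the factor blocks of group $s$. For a row $a$ of $A_s$, define $X\xi=a^T\xi_{[s]}$ on $\mathcal S_0\oplus\mathcal S_s$. Then $\mathbb EX^TX=I$ and $\mathbb EXX^T=\sum_\xi\xi_{[s]}^T\xi_{[s]}$, where the sum runs over an orthonormal basis.

The core block contributes norm $R$ to this sum. Factor block $i$ has the orthonormal basis $\mathcal T\times_i(wv^T/\sigma)$. Here $w$ runs over an orthonormal basis of $(\operatorname{range}U_i)^\perp$, and $(v,\sigma)$ over the $r$ left singular pairs of $\mathcal T_{(i)}$. This block contributes norm at most $(n-r)\|\mathcal T_{[s]}\|^2/\sigma_r(\mathcal T_{(i)})^2$. Hence $\|\mathbb EXX^T\|\le\kappa^2m_{\rm id}$.

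By (F4), $\|X\|^2\le C\kappa^2m_{\rm id}\log(mn)$ except with probability $(mn)^{-2d}$. By Cauchy–Schwarz, truncating to this event changes $\mathbb EX^TX$ by at most $\sqrt3\,(mn)^{-d}$ in norm. Let $B_s=A_s^TA_s/m$ act on group $s$, and put $\delta'=c\delta$. Then (F5) gives, for all $s$ and with the stated probability,
$$
|\langle\xi,(B_s-I)\xi'\rangle|\le\delta'\|\xi\|_F\|\xi'\|_F,\qquad\xi,\xi'\in\mathcal S_0\oplus\mathcal S_s .
$$
Put $P_s=U^{(s)}U^{(s)T}$. It follows that $\|P_sB_sP_s-P_s\|\le\delta'$, and that $\|P_sB_s\xi\|_F\le\delta'\|\xi\|_F$ for $\xi\in\mathcal S_s$.

Let $B=\prod_tB_t=m^{-d'}\mathscr L^*\mathscr L$. For unit $\xi,\xi'\in\mathcal S_0\oplus\mathcal S_s$,
$$
\langle\xi,B\xi'\rangle=\Big\langle B_s^{1/2}\xi,\prod_{t\ne s}(P_tB_tP_t)B_s^{1/2}\xi'\Big\rangle=\langle\xi,\xi'\rangle+O(\delta').
$$
For unit $\xi\in\mathcal S_s$ and $\xi'\in\mathcal S_{s'}$ in different groups,
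$$
\langle\xi,B\xi'\rangle=\Big\langle P_sB_s\xi,\prod_{t\ne s,s'}(P_tB_tP_t)P_{s'}B_{s'}\xi'\Big\rangle=O(\delta'^2).
$$
Summing over the blocks proves the claim. ∎

### A.3 Complete proof of Theorem 4.5

Work in one group, and put $\theta=\max_i\|V_iV_i^T-U_iU_i^T\|$. Note that $m_{\rm alg}\ge n$. By (F1), we may assume that the singular values of $H$ lie in $[\sqrt m/2,2\sqrt m]$.

**Lemma A.3 (Initialization error).** *With probability at least $1-Ce^{-n}$, step 2 gives $\theta\le1/2$.*

*Proof.* Condition on $H$, and rotate so that each $U_i$ consists of the first $r$ coordinate vectors. By (5), the block $[r]^q\times[R]$ of $\mathcal M$ equals $S=H^TQ$. All other entries are independent standard Gaussians. Thus
$$
\mathcal M_{(i)}=\begin{pmatrix}S_{(i)}&G_1\\G_2&G_3\end{pmatrix}.
$$
This matrix has $p=n^{q-1}R$ columns, of which $r^{q-1}R$ are in the left block.

Put $\lambda=mr^{q-1}$. The matrix $S_{(i)}S_{(i)}^T$ is a sum of $r^{q-1}$ principal submatrices of $SS^T$, so its spectrum lies in $[\lambda/4,4\lambda]$. Since $S_{(i)}$ has rank $r$, (F1) gives $\|G_2S_{(i)}^T\|\le C\sqrt{n\lambda}$. Applying (F2) to $G_2$ and to the right block column, we obtain
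$$
\mathcal M_{(i)}\mathcal M_{(i)}^T=pI+\operatorname{diag}(S_{(i)}S_{(i)}^T,0)+E,\qquad
\|E\|\le r^{q-1}R+C\big(\sqrt{np}+n+\sqrt{n\lambda}\big).
$$
We have $r^{q-1}R/\lambda=R/m$ and $n/\lambda\le\sqrt{np}/\lambda=m_{\rm alg}/m$. Hence $\|E\|\le\lambda/32$. The Davis–Kahan bound gives $\theta\le\|E\|/(\lambda/4-\|E\|)\le1/7$. ∎

Fix $i$. Let $\mathcal K_i$ be the set of products $F_1\otimes\cdots\otimes F_q$ with $F_i\in\mathbb R^{n\times1}$, $F_j\in\mathbb R^{n\times r}$ for $j\ne i$, and all $\|F_j\|\le1$. With $k=m-R$, define
$$
\mathsf b(F,F')=r^{1-q}\operatorname{tr}\big(F^T(\widetilde G^T\widetilde G/k-I)F'\big).
$$

**Lemma A.4 (Isometry on Kronecker frames).** *If $0<\delta<1$ and $k\ge C\delta^{-2}n$, then $|\mathsf b|\le\delta$ on $\mathcal K_i\times\mathcal K_i$ with probability at least $1-2e^{-n}$.*

*Proof.* For fixed arguments, $\mathsf b$ is a centered Gaussian quadratic form with matrix $(kr^{q-1})^{-1}I_k\otimes F'F^T$. Both the operator norm and the squared Frobenius norm of this matrix are at most $(kr^{q-1})^{-1}$. By (F3), $|\mathsf b|\le\delta/2$ except with probability $2e^{-c\delta^2kr^{q-1}}$.

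Take a $1/(4q)$-net of each of the $2q$ operator-norm balls. Their product has at most $(1+8q)^{2qnr}$ points, so the union bound applies because $q\ge2$. By multilinearity, the supremum of $|\mathsf b|$ is at most twice its maximum over the net. ∎

**Contraction.** Assume $\theta\le1/2$, and write $F_x$ for the Kronecker product in step 3. Let $\Omega$ be the matrix of the quadratic form there, divided by $kr^{q-1}$. By (6),
$$
\Omega=I-\zeta\,U_iU_i^T+E,\qquad\zeta=\prod_{j\ne i}\frac{\|U_j^TV_j\|_F^2}r\ge(3/4)^{q-1},
$$
where $x^TEx'=\mathsf b((I-P)F_x,(I-P)F_{x'})$.

For a unit vector $x$, both $F_x$ and $PF_x$ lie in $\mathcal K_i$. Hence $\|E\|\le4\delta$. If also $x\in\operatorname{range}U_i$, then $(I-P)F_x$ telescopes into $q-1$ Kronecker products. Each has a factor $(I-U_jU_j^T)V_j$ and so lies in $\theta\mathcal K_i$. Hence $\|EU_i\|\le2(q-1)\delta\theta$.

Let $V_\perp$ and $\Lambda$ contain the top $n-r$ eigenvectors and eigenvalues of $\Omega$. Then $\Lambda\succeq(1-4\delta)I$ and
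$$(\Lambda-(1-\zeta)I)V_\perp^TU_i=V_\perp^TEU_i .$$
The new error is therefore at most $2(q-1)\delta\theta/(\zeta-4\delta)$. This is at most $\theta/2$ for a small $\delta$ depending only on $q$. Lemma A.4 is uniform over the iterates, so $\theta\le2^{-l-1}$ after $l$ updates.

**Reconstruction.** Put $V=V^{(s)}$, so that $\|VV^T-P\|\le q\theta$. By (F1), we may assume $\|A\|\le C\sqrt m\,n^{q/2}$. For $l\ge C\log n$,
$$\sigma_{\min}(AV)\ge(1-q\theta)\sqrt m/2-q\theta\|A\|\ge\sqrt m/4 .$$
Thus $\Xi_s=V(AV)^\dagger A$ fixes the range of $V$ and has norm at most $Cn^{q/2}$. It follows that $\|(\Xi_s-I)P\|\le Cn^{q/2}\theta$. Since $\mathscr R(\mathcal X_l)=\mathscr R(\mathcal T)\times_{s\in[d']}\Xi_s$, the theorem follows. ∎

### A.4 Complete proof of Theorem 4.6

Let $O$ be Haar distributed on $O(\nu)$. Let $\mathbb H_a$ be the space of polynomial functions of $O$ of degree at most $a$ that are orthogonal to all those of lower degree. For $\psi=\sum_a\psi_a$ with $\psi_a\in\mathbb H_a$, and $0<w\le1$, put
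$$\|\psi\|_w^2=\sum_aw^{2a}\,\mathbb E|\psi_a|^2 .$$
For arrays of polynomials, we sum this quantity over the entries.

**Lemma A.5 (Integration by parts and multiplication).** *Let $\nu\ge2L^2$, and let $\psi$ have degree at most $L$.*

*(a) If $\psi$ is scalar with $\mathbb E\psi=0$, there is a matrix $\tau(\psi)$, linear in $\psi$ and of degree at most $\deg\psi+1$, such that*
$$
\mathbb E[\psi\phi]=\mathbb E\langle\tau(\psi),\nabla\phi\rangle,\qquad\|\tau(\psi)\|_w\le\frac4{w\sqrt\nu}\|\psi\|_w .
$$
*Here $\phi$ is any polynomial on $\mathbb R^{\nu\times\nu}$, and $\nabla$ is the Euclidean gradient.*

*(b) Let $S$ be a matrix with $r$ columns made of distinct entries of $O$, with $\|S\|\le\sigma$ always. If $\psi$ is $\mathbb R^r$-valued, then*
$$\|S\psi\|_w\le\big(\sigma w+4w^{-1}\sqrt{Lr/\nu}\big)\|\psi\|_w .$$

*Proof.* For $j<k$, let $\partial_{jk}$ differentiate along $u\mapsto\exp(u(e_je_k^T-e_ke_j^T))O$. Put $\Delta=\sum\partial_{jk}^2$ and $\Gamma(f,g)=\sum\partial_{jk}f\,\partial_{jk}g$. Invariance gives $-\mathbb E[g\Delta f]=\mathbb E\Gamma(f,g)$. Direct calculation gives
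$$
\Delta O=-(\nu-1)O,\qquad\Gamma(O_{xy},O_{x'y'})=\delta_{xx'}\delta_{yy'}-O_{x'y}O_{xy'},
$$
$$
\|\Gamma(f,O)\|_F^2=2\Gamma(f,f),\qquad2\Gamma(f,O)=\Delta(fO)-(\Delta f)O+(\nu-1)fO. \tag{7}
$$
Modulo lower degrees, $-\Delta$ therefore acts on monomials of degree $a$ as $a(\nu-1)$ plus twice the sum of the $\binom a2$ transpositions of row indices. Being self-adjoint, it preserves $\mathbb H_a$. On that space it equals $a(\nu-1)+E_a$, where $\|E_a\|\le a(a-1)$.

Multiplication by an entry of $O$ is self-adjoint, raises the degree by at most one, and reverses parity under $O\mapsto-O$. It therefore maps $\mathbb H_a$ into $\mathbb H_{a-1}\oplus\mathbb H_{a+1}$. By (7), so does $\Gamma(\cdot,O)$.

(a) Set $\tau(\psi)=\Gamma((-\Delta)^{-1}\psi,O)$. The identity follows from the chain rule. For $1\le a\le L$, we have $-\Delta\succeq\nu/2$ on $\mathbb H_a$. Hence
$$\mathbb E\|\tau(\psi_a)\|_F^2=2\,\mathbb E[\psi_a(-\Delta)^{-1}\psi_a]\le\frac4\nu\,\mathbb E\psi_a^2 .$$
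The parts of $\tau$ that raise and lower the degree thus have weighted norms at most $2w/\sqrt\nu$ and $2/(w\sqrt\nu)$.

(b) For $f\in\mathbb H_a$ with $1\le a\le L$, let $Tf$ be the projection of $fO$ onto $\mathbb H_{a-1}$. By (7), the corresponding projection of $2\Gamma(\cdot,O)$ is the operator
$$2(\nu-1)T-E_{a-1}T+TE_a .$$
Its norm is at least $2(\nu-a^2)\|T\|\ge\nu\|T\|$. By the first identity in (7), its norm is at most $4\sqrt{a\nu}$. So $\|T\|\le4\sqrt{a/\nu}$.

Cauchy–Schwarz over the $r$ columns bounds the lowering part of $\psi\mapsto S\psi$ by $4\sqrt{Lr/\nu}$. The raising part has norm at most $\sigma$. Inserting the weights proves (b). ∎

**Step 1: conditioning.** Put
$$L=3D,\qquad\epsilon=C_0L^{q+1/2}\sqrt{m/m_{\rm alg}},$$
where $C_0=C_0(d)$ is large. We may assume $\sqrt L\,\epsilon\le1/4$, since otherwise the theorem is trivial. As $m_{\rm alg}\le n^{q/2}$, this implies $n\ge2L^2$.

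Let $U_i$ consist of the first $r$ columns of a Haar matrix $O_i$. Replace $\mathcal B_{[1]}$ by $O_0\mathcal B_{[1]}$, where $O_0$ is an independent Haar matrix in $O(R)$. This does not change the law. With $U=U^{(1)}$, $P=UU^T$ and $Z=UO_0$, write
$$A_1=HZ^T+G(I-P),$$
where $H$ and $G$ are standard Gaussian and independent of each other and of all other primitive variables.

Now $(\mathcal Y,A_2,\ldots,A_{d'})$ is a function of $H$, $\mathcal B$ and the variables of the other groups. Condition on all of these. Then $F$ is an ordinary polynomial in $A_1$, and the law of $(O_0,\ldots,O_q,G)$ is unchanged. We assume $\|H\|\le3\sqrt m$. By the one-sided form of (F1), this fails with probability at most $e^{-m/2}$. If $R<2L^2$, we condition on $O_0$ as well and omit its derivative below.

Give polynomials in $(O_0,\ldots,O_q)$ the Hilbert tensor product norm $\|\cdot\|_*$ with weights
$$w_0=r^{(1-q)/2},\qquad w_1=\cdots=w_q=\beta:=(r/n)^{1/4}.$$
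This norm is at most the $L^2$ norm. Note that $\beta^q/\sqrt r=m_{\rm alg}^{-1/2}$.

Index the rows of $O_0$ by $[r]^q$. Let $S_i$ be the rearrangement of $O_0$ whose column index is the $i$-th of these $q$ indices. Its $r$ columns are orthogonal and have norm $r^{(q-1)/2}$. Lemma A.5 gives these bounds on polynomials of degree at most $L$:

| Operator | $\tau_0$ | $\tau_i$, $i\ge1$ | multiplication by $U_i$ | multiplication by $S_i$ |
|---|---|---|---|---|
| Norm at most | $4/\sqrt r$ | $4\beta/\sqrt r$ | $5L\beta$ | $5L$ |

The last bound also holds when we condition on $O_0$, because then $r^{(q-1)/2}\le\sqrt2L$. All the bounds persist after tensoring with identity operators.

**Step 2: cumulant bounds.** Let $t$ be an $m\times n^q$ matrix of formal variables. Give polynomials in $t$ the norm in which monomials are orthogonal and $\|t^\alpha\|^2=\alpha!$. A form of degree $j$ with symmetric coefficient tensor $T$ then has norm $\sqrt{j!}\,\|T\|_F$. Symmetrization is a contraction. Hence multiplication, as a map from the Hilbert tensor product of the forms of degrees $j$ and $s$, has norm at most
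$$\binom{j+s}s^{1/2}. \tag{8}$$

Define the formal power series
$$
\phi=\exp\big(\langle t,HZ^T\rangle-\tfrac12\langle t^Tt,P\rangle\big),\qquad K\psi=\frac{\mathbb E[\psi\phi]}{\mathbb E\phi}.
$$
Let $K_s\psi$ be the part of $K\psi$ of degree $s$. Extend $K$ and $K_s$ linearly over polynomials in $t$. We claim that
$$
\|K_s\psi\|\le\epsilon^s\|\psi\|_*\quad\text{if $\psi$ has degree at most $L-s$ in each $O_i$.} \tag{9}
$$
For $s=0$ this holds because $K_0\psi=\mathbb E\psi$.

For $s\ge1$, expand $\psi$ in the spaces $\mathbb H_{a_0}\otimes\cdots\otimes\mathbb H_{a_q}$. Write $\psi=\mathbb E\psi+\sum_{i=0}^q\psi_i$, where $\psi_i$ collects the terms whose first nonzero index is $a_i$. Then $\psi_i$ has mean zero in $O_i$, and $\|\psi_i\|_*\le\|\psi\|_*$. Let $\dot U_i$ consist of the first $r$ columns of $\tau_i(\psi_i)$, and set
$$
\dot U=\sum_{i=1}^qU_1\otimes\cdots\otimes\dot U_i\otimes\cdots\otimes U_q,\qquad\dot Z=\dot UO_0+U\tau_0(\psi_0),\qquad\dot P=\dot UU^T+U\dot U^T .
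$$
Apply Lemma A.5(a) to each coefficient of $\phi$. With $K_{-1}=0$, this gives
$$
K_s\psi=K_{s-1}\ell_1+K_{s-2}\ell_2,\qquad\ell_1=\langle t,H\dot Z^T\rangle,\quad\ell_2=-\tfrac12\langle t^Tt,\dot P\rangle. \tag{10}
$$

The $i$-th term of $\dot UO_0$ is obtained by applying $\tau_i$, then $S_i$, and then the $q-1$ matrices $U_j$ with $j\ne i$. The term $U\tau_0(\psi_0)$ is obtained by applying $\tau_0$ and then all $q$ matrices $U_j$. By the table,
$$\|\dot Z\|_*\le CL^q\beta^qr^{-1/2}\|\psi\|_*=CL^qm_{\rm alg}^{-1/2}\|\psi\|_* .$$
The $i$-th term of $\dot UU^T$ is obtained by applying $\tau_i$, tensoring with $q-1$ copies of $I_r$, and multiplying by $2q-1$ factor matrices. The copies of $I_r$ cost a factor $r^{(q-1)/2}$. Therefore
$$\|\dot P\|_*\le CL^{2q}\beta^{2q}r^{q/2-1}\|\psi\|_*=CL^{2q}\sqrt R\,m_{\rm alg}^{-1}\|\psi\|_* .$$
Using $\|H\|\le3\sqrt m$ and $R\le m$, and taking $C_0$ large, we get
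$$
\|\ell_1\|_*\le3\sqrt m\,\|\dot Z\|_*\le\frac\epsilon{2\sqrt L}\|\psi\|_*,\qquad\|\ell_2\|_*\le\sqrt m\,\|\dot P\|_*\le\frac{\epsilon^2}{2L}\|\psi\|_* .
$$
The coefficients of $\ell_j$ have degree at most $L-s+j$ in each $O_i$. By induction and (8), each term in (10) has norm at most $\frac12\epsilon^s\|\psi\|_*$. This proves (9).

**Step 3: correcting for the absence of noise.** The Gaussian part $G(I-P)$ of $A_1$ depends on the signal, so the argument for additive noise does not apply directly. For a deterministic polynomial $h(t)$ of degree at most $D$, let $\mathsf Mh$ be $K[h(t(I-P))]$ truncated to degree $D$. We show that $\mathsf M$ is invertible.

On coefficient tensors of degree $j$, the substitution $t\mapsto t(I-P)$ is the orthogonal projection $(I_m\otimes(I-P))^{\otimes j}$. Its complement is dominated by the sum of the $j$ projections that apply $P$ in one slot. Since $\mathbb EP=(r/n)^qI$, the difference $g=h(t(I-P))-h(t)$ satisfies
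$$\|g\|_*^2\le\mathbb E\|g\|^2\le D(r/n)^q\|h\|^2 .$$
The coefficients of $g$ have degree at most $2D=L-D$ in each $O_i$. Also, $\mathsf Mh-h$ is the truncation of $Kg$. By (8) and (9),
$$
\|\mathsf M-I\|\le\sqrt D\,(r/n)^{q/2}\sum_{s\ge0}(\sqrt L\epsilon)^s\le\frac13 .
$$
Here we used $(r/n)^{q/2}=r/m_{\rm alg}\le\epsilon^2\le\epsilon$.

**Step 4: the dual certificate.** Let $\psi$ be an entry of $U_1U_1^T-\frac rnI$, so that $K_0\psi=0$. Put $h=\mathsf M^{-1}\sum_{s=1}^DK_s\psi$. By (9) and Step 3, $\|h\|\le2\epsilon\|\psi\|_{L^2}$.

Replace each monomial of $h$ by the corresponding product of monic Hermite polynomials, and call the result $\widetilde h$. Then
$$\mathbb E\widetilde h(G)^2=\|h\|^2,\qquad\mathbb E\big[\widetilde h(G)e^{\langle v,G\rangle}\big]=h(v)e^{\|v\|_F^2/2}.$$
Taking $v=t(I-P)$ gives
$$
\mathbb E\big[\widetilde h(G)e^{\langle t,A_1\rangle}\big]=e^{\|t\|_F^2/2}\,\mathbb E[h(t(I-P))\phi],\qquad
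\mathbb E\big[\psi e^{\langle t,A_1\rangle}\big]=e^{\|t\|_F^2/2}\,\mathbb E[\psi\phi].
$$
By the choice of $h$, these series agree through degree $D$. Every polynomial $f$ of degree at most $D$ therefore satisfies
$$
\mathbb E[\psi f(A_1)]=\mathbb E[\widetilde h(G)f(A_1)]\le2\epsilon\,\|\psi\|_{L^2}\|f(A_1)\|_{L^2}.
$$
It follows that $\mathbb E(f(A_1)-\psi)^2\ge(1-4\epsilon^2)\,\mathbb E\psi^2$. Apply this to each entry of $F-\frac rnI$, sum over the entries, and average over the conditioning. ∎
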